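# A 2-approximation algorithm for fixed-charge flow and other covering problems of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time 2-approximation algorithm for single-commodity capacitated fixed-charge flow on graphs of any fixed treewidth. Capacities and demands are written in binary and are respected exactly. The algorithm applies to every covering problem with separable, nonnegative, nondecreasing costs whose constraint is evaluated by a min-plus recursion of fixed width on a tree. On graphs of fixed treewidth, this includes raising the weight of every set in a family to a given threshold, for any family defined by a fixed monadic second-order formula. We show that the factor 2 is optimal for this general class unless the Exponential Time Hypothesis fails. The lower bound is not claimed for flows.

*Keywords:* Fixed-charge flow; Facility location; Treewidth; Approximation algorithm

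## 1. Introduction

An instance of the *fixed-charge flow problem* consists of a directed graph $G=(V,E)$ and integer supplies $b_v$, $v\in V$, that sum to zero. Each arc $e$ has an integer capacity $u_e\ge0$, an opening cost $f_e\ge0$, and a per-unit cost $c_e\ge0$. Sending $x_e$ units along $e$ costs $g_e(x_e)=f_e+c_ex_e$ if $x_e>0$, and nothing otherwise. We seek a cheapest flow that respects the capacities and has net outflow $b_v$ at each vertex $v$. All numbers are written in binary. When $G$ consists of parallel arcs between two vertices, this is the single-demand facility location problem, which in turn contains min-knapsack.

For the single-demand problem, Cheung and Williamson [9] give a greedy 2-approximation algorithm, building on the min-knapsack algorithm of Gens and Levner [14], and extend it to an approximation scheme. Fully polynomial-time approximation schemes are known for that problem [1, 7], for single-item lot-sizing [23], and for flow between the terminals of a two-terminal series-parallel graph [18]. Chen, Li and Liang [8] give an approximation scheme for pure fixed-charge transportation with a fixed number of sources. Grobben, Moura and Yaman [15] give one for a class of covering programs with a fixed number of constraints. On general directed graphs, Even, Kortsarz and Slany [12] rule out even polylogarithmic factors unless NP has quasi-polynomial-time algorithms.

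Graphs of bounded treewidth lie between these extremes. Dynamic programming solves the problem on them in pseudopolynomial time, as it does for length-bounded cuts [11] and matching interdiction [24]. General methods for rounding such dynamic programs, such as those of Lampis [19] and of Bienstock and Muñoz [4], allow the constraints to be slightly violated. Kolman [17] obtains exactly feasible length-bounded vertex cuts, for unit lengths, with a ratio that grows with the treewidth. We know of no earlier polynomial-time algorithm with a constant ratio for fixed-charge flow on graphs of bounded treewidth.

Here we show that the factor 2 extends from parallel arcs to graphs of any fixed treewidth, with any number of sources and sinks. The ratio does not depend on the treewidth, although the exponent of the running time does. We prove this for a general *tree covering problem* of fixed width (Section 3). In Section 4 we deduce the result for flows, and for all covering problems on graphs of fixed treewidth whose constraints are defined by a fixed monadic second-order formula. These include shortest-path interdiction and the deadline version of the discrete time-cost tradeoff problem, neither of which has a constant ratio on general graphs under the Unique Games Conjecture [20, 22]. In Section 5 we show that, under the Exponential Time Hypothesis, the factor 2 cannot be improved for tree covering or for the monadic second-order class. We do not prove such a bound for flows, or for the other individual applications.

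The algorithm repeatedly solves an optimistically rounded dynamic program, and refines the rounding near the values it has just used. It may never find a feasible solution in this way. We show, however, that after polynomially many rounds the union of some two of its solutions is exactly feasible. Floating-point dynamic programming on tree decompositions appears in [19], and refining a relaxation around its current optimum is the principle of dynamic discretization discovery [6]. What we add is the stopping rule and its analysis. The lower bound borrows multilinear extensions and the sum-check recursion from interactive proofs [3, 21].

## 2. Covering problems given by a recursion on a tree

**Definition 1.** An instance of the *tree covering problem* consists of an integer demand $D$ and a rooted tree with the following data.

- Each leaf $e$ has a variable $x_e\in\{0,1,\dots,u_e\}$ and a nonnegative, nondecreasing cost function $g_e$. The leaf outputs $x_e$.
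- Each internal node $v$ concatenates the outputs of its children, applies a map $F_v$, and outputs the resulting vector. Each coordinate of $F_v$ is the minimum of an explicit nonempty list of affine functions with nonnegative integer coefficients and integer constant terms.

The root outputs a single number $\Phi(x)$. The goal is to minimize $g(x)=\sum_e g_e(x_e)$ subject to $\Phi(x)\ge D$. The *width* $s$ is the largest length of the concatenated input of a node. The instance is *read-once* if each affine function is a constant plus a sum of coordinates that come from distinct children.

The costs may be given by evaluation oracles. We write $I$ for the input length and $\mathrm{OPT}$ for the optimal cost. Every coordinate of $F_v$ is nondecreasing and concave as a function of real arguments. In particular, the instance is feasible if and only if $\Phi(u)\ge D$.

The single-demand problem is the case $\Phi(x)=\sum_e x_e$, evaluated along a binary tree, and has width two. The usual approximation scheme for it rounds the costs and keeps, for each rounded cost, the partial solution of greatest capacity. This works because each node outputs one number. When nodes output vectors, exponentially many partial solutions of equal cost can be incomparable. We can round the outputs instead of the costs, but then the solution we find may fall short of $D$. The next section shows how to repair this shortfall.

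## 3. A 2-approximation algorithm for the tree covering problem

### 3.1. Notation and concepts

Let $h\ge1$ be the height of the tree. A *wire* is a coordinate of the output of a node other than the root. Let $N$ be the number of wires, and let $\Phi_i(x)$ be the value of wire $i$ on input $x$.

Choose $C\ge1$ to bound every $u_e$ and, for each affine function, the sum of the absolute values of its coefficients and constant term. Put $U=(2C)^{h+1}$ and $L=\lceil\log_2U\rceil$, so that $L$ is polynomial in $I$. We use the floating-point numbers
$$\mathcal F=\{k2^j : k,j\in\mathbb Z,\ |k|\le12h,\ 0\le j\le L\}.$$

**Definition 2.** Suppose that each wire $i$ has a set of integer *anchors* $A_i\subseteq[-U,U]$ with $0\in A_i$. The *rounded evaluation* of $x$ proceeds from the leaves to the root.

- The *raw value* $a_i$ of wire $i$ is $x_e$ if the wire leaves the leaf $e$. If it leaves an internal node $v$, then $a_i$ is the corresponding coordinate of $F_v$, applied to the rounded values of the children.
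- The *rounded value* $\bar a_i$ is the least element of $A_i+\mathcal F$ that is at least $a_i$. The *error* is $\delta_i=\bar a_i-a_i$.

The output of the root is not rounded. We say that $x$ is *accepted* if this output is at least $D$.

**Lemma 3.** *The rounded evaluation is well defined, $|a_i|\le U$ for every wire $i$, and*
$$0\le\delta_i\le\frac{|a_i-\alpha|}{6h}\qquad\text{for all }\alpha\in A_i. \tag{1}$$
*Every feasible $x$ is accepted.*

**Proof.** Suppose that $|a_i|\le U$. Fix $\alpha\in A_i$ and put $y=a_i-\alpha$. Let $j\ge0$ be least with $|y|\le12h\cdot2^j$; since $|y|\le2U$, we have $j\le L$. Rounding $y$ up to a multiple of $2^j$ gives an element of $\mathcal F$. The increase is zero if $j=0$, and otherwise it is less than $2^j<|y|/(6h)$. This proves (1).

Taking $\alpha=0$ gives $|\bar a_i|\le2|a_i|$. Thus the bound on the raw values starts at $C$ and grows by a factor of at most $2C$ per level, and $|a_i|\le U$ follows by induction. Finally, we only round upwards and the maps $F_v$ are nondecreasing, so the rounded evaluation outputs at least $\Phi(x)$. □

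**Lemma 4.** *If every wire has at most $T$ anchors, a cheapest accepted vector can be found in time $(IT)^{O(s)}$.*

**Proof.** Each wire has at most $p=T(24h+1)(L+1)$ possible rounded values. For each node and each attainable rounded output, we store a cheapest assignment to the leaves below the node that produces this output.

At a leaf, the values of $x_e$ that have a given rounded value form an interval. Its left end is cheapest, and is either $0$ or one more than an element of $A_i+\mathcal F$. At an internal node, the subtrees of the children have disjoint sets of variables, so it suffices to try the at most $p^s$ combinations of their stored entries. At the root we keep the cheapest combination whose output is at least $D$. □

By Lemmas 3 and 4, we can always find an accepted vector of cost at most $\mathrm{OPT}$. The next lemma says that two accepted vectors correct each other's errors, provided that on every wire the errors are small compared with the disagreement between them. We write $x\vee x'$ for the coordinatewise maximum.

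**Lemma 5.** *Let $x$ and $x'$ be accepted, possibly for different sets of anchors. Let $a_i,a'_i$ be their raw values and $\delta_i,\delta'_i$ their errors. If*
$$\max(\delta_i,\delta'_i)\le\frac{|a_i-a'_i|}{2h}\qquad\text{for every wire } i, \tag{2}$$
*then $\Phi(x\vee x')\ge D$.*

**Proof.** Put $z=x\vee x'$. For $0\le d\le h$, let $\mu_d=\frac12+\frac d{2h}$ and
$$m_d(a,a')=\frac{a+a'}2+\frac d{2h}|a-a'|=\max\{\mu_da+(1-\mu_d)a',\ \mu_da'+(1-\mu_d)a\}.$$
We prove that every output coordinate $i$ of a node at depth $d$, including the root, satisfies
$$\Phi_i(z)\ge m_d(a_i,a'_i). \tag{3}$$
At a leaf, $\Phi_i(z)=\max(a_i,a'_i)$, so (3) holds.

Now let $v$ be an internal node at depth $d$, and suppose that (3) holds for its children. For each input wire $j$ of $v$, Inequality (2) gives
$$\Phi_j(z)\ge m_d(a_j,a'_j)+\frac{|a_j-a'_j|}{2h}\ge\mu_d\bar a_j+(1-\mu_d)\bar a'_j .$$
Let $\bar a$ and $\bar a'$ be the two vectors of rounded inputs of $v$, and let $F$ be coordinate $i$ of $F_v$. Since $F$ is nondecreasing and concave,
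$$\Phi_i(z)\ge F\big(\mu_d\bar a+(1-\mu_d)\bar a'\big)\ge\mu_dF(\bar a)+(1-\mu_d)F(\bar a')=\mu_da_i+(1-\mu_d)a'_i .$$
The same argument applies with $x$ and $x'$ exchanged, and the two bounds together give (3).

At the root, (3) says that $\Phi(z)$ is at least the average of two numbers that are both at least $D$. □

### 3.2. The algorithm for tree covering

It remains to find a pair that satisfies (2). To do so, we make the raw values of each solution into anchors for all later rounds.

> **Algorithm 1**
>
> **if** $\Phi(u)<D$ **then return** "infeasible"
> $A_i\leftarrow\{0\}$ for every wire $i$
> **for** $t=1,2,\dots$ **do**
>   $x^t\leftarrow$ a cheapest vector accepted for the current anchors
>   let $a^t_i$ be its raw values and $\delta^t_i$ its errors
>   **if** $\Phi(x^r\vee x^t)\ge D$ for some $r\le t$ **then return** $x^r\vee x^t$
>   $A_i\leftarrow A_i\cup\{a^t_i\}$ for every wire $i$

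**Theorem 6.** *Algorithm 1 is a 2-approximation algorithm for the tree covering problem. On instances of width $s$ it runs in time $I^{O(s)}$.*

**Proof.** An optimal solution is accepted in every round, so $g(x^t)\le\mathrm{OPT}$ for all $t$. A returned vector is feasible, and since costs are nonnegative,
$$g(x^r\vee x^t)\le g(x^r)+g(x^t)\le2\cdot\mathrm{OPT}.$$

We show that the algorithm stops by round $t=N(L+1)+2$. Suppose that it reaches this round. For $r<r'\le t$, the value $a^r_i$ is an anchor in round $r'$. Hence (1) gives
$$\delta^{r'}_i\le\frac{|a^{r'}_i-a^r_i|}{6h}. \tag{4}$$
In particular, the errors of $x^t$ meet the bound in (2) against every earlier solution. We need an earlier solution whose own errors meet it as well.

Call a round $r<t$ *bad for wire $i$* if $|a^t_i-a^r_i|<2h\,\delta^r_i$. If $r<r'$ are both bad for $i$, then (4) and the triangle inequality give
$$\delta^{r'}_i\le\frac{|a^{r'}_i-a^t_i|+|a^t_i-a^r_i|}{6h}<\frac{\delta^{r'}_i+\delta^r_i}3,$$
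so $\delta^{r'}_i<\delta^r_i/2$. The error in a bad round is an integer between $1$ and $U$. Therefore at most $L+1$ rounds are bad for each wire.

Since $t-1>N(L+1)$, some round $r<t$ is bad for no wire. The pair $x^r,x^t$ then satisfies (2), and by Lemma 5 the algorithm stops. The number of rounds, and so the number of anchors, is polynomial in $I$. The running time now follows from Lemma 4. □

## 4. Application to graphs of bounded treewidth

The treewidth of a directed graph means that of its underlying undirected graph. For fixed $w$, a tree decomposition of width $w$ can be found in linear time if one exists [5]. We treat flows first, and allow arbitrary nondecreasing arc costs.

**Theorem 7.** *For each fixed $w$, there is a polynomial-time 2-approximation algorithm for finding a cheapest integral flow on graphs of treewidth at most $w$, given integer supplies and capacities and nonnegative, nondecreasing arc costs $g_e$. In particular, there is one for the fixed-charge flow problem.*

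**Proof.** Regard $x_e\le u_e$ as the capacity bought on arc $e$. For $Z\subseteq V$, let $\mathrm{out}(Z)$ be the set of arcs leaving $Z$. By Gale's theorem [13] and flow integrality, an integral flow fits under $x$ if and only if
$$\Phi(x):=\min_{Z\subseteq V}\big(x(\mathrm{out}(Z))-b(Z)\big)\ge0 .$$
Such a flow can be computed in polynomial time and costs at most $g(x)$. Conversely, every feasible flow is itself a vector $x$ with $\Phi(x)\ge0$. So it suffices to evaluate $\Phi$ with bounded width. We may assume that there are no isolated vertices.

Take a rooted binary tree decomposition, and hang each arc from its own copy of a bag that contains both of its ends. Delete subtrees that contain no arcs, and suppress nodes with one child. This gives a binary tree whose leaves are the arcs. For a node $v$, let $E_v$ be the set of arcs below it, let $V_v$ be the set of their ends, and let $\partial_v$ consist of the vertices of $V_v$ that also meet an arc outside $E_v$. Each $\partial_v$ lies in a bag, so $|\partial_v|\le w+1$. For each $X\subseteq\partial_v$, node $v$ outputs
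$$\Phi_{v,X}(x)=\min\big\{x(\mathrm{out}(Z)\cap E_v)-b(Z\setminus\partial_v): Z\subseteq V_v,\ Z\cap\partial_v=X\big\}.$$

For a single arc $e$, this is a minimum of at most four nondecreasing affine functions of $x_e$, and we attach the variable $x_e$ as the only child. If $v$ has children $v_1$ and $v_2$, then $V_{v_1}\cap V_{v_2}\subseteq\partial_{v_1}\cap\partial_{v_2}$. Hence
$$\Phi_{v,X}=\min_Y\big(\Phi_{v_1,Y\cap\partial_{v_1}}+\Phi_{v_2,Y\cap\partial_{v_2}}-b(Y\setminus\partial_v)\big),$$
where $Y$ ranges over the subsets of $\partial_{v_1}\cup\partial_{v_2}$ with $Y\cap\partial_v=X$. The root outputs $\Phi(x)$ and the width is at most $2^{w+2}$, so Theorem 6 applies.

For fixed-charge costs, once the open arcs are chosen, what remains is a linear minimum-cost flow problem with integer data. Restricting to integral flows therefore does not change the optimum. □

The same approach works for any family of sets whose lightest member can be found by a dynamic program with boundedly many states. Let $\varphi(Y)$ be a monadic second-order formula with one free variable $Y\subseteq V\cup E$. It may quantify over sets of vertices and edges, and may refer to edge directions and to a fixed set of labels.

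In the *$\varphi$-covering problem*, we are given a labelled graph and an integer $D$. Each element $e\in V\cup E$ has an integer weight $q_e$ of either sign, and a bound $u_e$ and cost function $g_e$ as in Definition 1. We must minimize $g(x)$ subject to
$$\sum_{e\in Y}(q_e+x_e)\ge D\qquad\text{for every } Y \text{ that satisfies }\varphi .$$

**Theorem 8.** *For each fixed $\varphi$ and $w$, there is a polynomial-time 2-approximation algorithm for the $\varphi$-covering problem on graphs of treewidth at most $w$.*

**Proof.** We use the automaton form of Courcelle's theorem [2, 10]. There is a finite set of states $\Sigma\supseteq\{0,1\}$, depending only on $\varphi$ and $w$, for which the following can be computed from the graph in polynomial time:

- a rooted binary tree whose leaves are the elements of $V\cup E$;
- a transition map $\Sigma\times\Sigma\to\Sigma$ at each internal node;
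- a set of accepting states.

When the leaves in $Y$ are put in state $1$ and the others in state $0$, the root reaches an accepting state if and only if $\varphi(Y)$ holds.

Let each node output, for each state that it can reach, the least weight of a set of leaves below it that produces this state. The element $e$ outputs $(0,q_e+x_e)$, computed from a child that holds $x_e$. At an internal node, each output is a minimum of sums of one output from each child. A new root takes the minimum over the reachable accepting states; if there are none, then $x=0$ is optimal. This is a tree covering instance of width at most $2|\Sigma|$, and Theorem 6 applies. □

Theorem 8 covers the following problems on graphs of fixed treewidth, with all numbers written in binary.

- *Interdiction.* Delete a cheapest set of edges or vertices so that every $s$–$t$ path has length at least $D$, for nonnegative lengths. Here $Y$ ranges over the paths, and deleting $e$ means setting $x_e=D$ at a fixed charge. Edge deletion against spanning trees is handled in the same way.
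- *Time-cost tradeoff.* Shorten activities as cheaply as possible so that a project meets its deadline. Here $Y$ ranges over the chains of the precedence graph, $-q_e$ is the normal duration of $e$, and $-D$ is the deadline.
- *Capacitated survivable network design* [7], when the supply edges and the requirement pairs together form a graph of fixed treewidth. Here $Y$ consists of one requirement pair, weighted by the negative of its requirement, and the supply edges of a cut that separates the pair. We take $D=0$.

## 5. A matching lower bound

In this section we show that the factor in Theorems 6 and 8 is best possible. We reduce from Subset Sum: given nonnegative integers $p_1,\dots,p_d$ and $T$, decide whether $p\cdot y=T$ for some $y\in\{0,1\}^d$. Under the Exponential Time Hypothesis (ETH), this problem has no $2^{o(d)}$-time algorithm, even when the numbers have $O(d)$ bits. This follows from the sparsification lemma [16] and the textbook reduction from 3SAT. By adding zeros we may assume that $d=2^j$.

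The main step is a gadget in which a no-instance forces a fraction $\theta=(2/3)^j\ge d^{-0.59}$ of the choices to be made twice. Because $1/\theta$ is much smaller than $d$, we can afford to compose the gadget with itself about $1/\theta$ times.

**Lemma 9.** *Given a Subset Sum instance, we can construct in polynomial time an integer $B\ge1$ and a read-once recursion $\Psi$ whose width is an absolute constant. Its inputs range over $\{0,\dots,B\}$ and are partitioned into groups, and it has the following properties.*

(a) *We have $0\le\Psi(z)\le B$, and $\Psi(z)$ is at most the sum of the inputs in any one group.*

(b) *For a yes-instance, some $z$ with exactly one nonzero input per group has $\Psi(z)=B$.*

(c) *For a no-instance, if $\Psi(z)=B$, then at least a fraction $\theta$ of the groups have two or more nonzero inputs.*

**Proof.** *Interpolation.* Let $\Lambda=(11!)^3$, and let $J$ range over the four-element subsets of $\{1,\dots,12\}$. Lagrange interpolation gives integers $\alpha_{J,t}$ and $\beta_{J,t}$, for $t\in J$, such that every polynomial $\pi$ of degree at most three satisfies
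$$\sum_{t\in J}\alpha_{J,t}\,\pi(t)=\Lambda\big(\pi(0)+\pi(1)\big),\qquad\sum_{t\in J}\beta_{J,t}\,\pi(t)=\Lambda\cdot(\text{cubic coefficient of }\pi). \tag{5}$$
Let the constant $K$ bound their absolute values. Put
$$H=\Lambda^j24^{2j},\qquad M=1+48K\cdot12^jH^2\Big(1+T+\sum_ip_i\Big).$$

*The tree.* Take a complete tree of height $j$ in which each internal node has $9K$ children of each *type* $t\in\{1,\dots,12\}$. The nodes of height zero will correspond to the groups.

For a vector $y$ with halves $y^0$ and $y^1$, write $y[t]=(1-t)y^0+ty^1$. Each node of height $\ell$ is given two integer vectors of length $2^\ell$. The top node has $r=(M,M^2,\dots,M^d)$ and $p=(p_1,\dots,p_d)$. If a node has vectors $r$ and $p$, then its children of type $t$ have $r[t]$ and $p[t]$. At a node with vectors $r$ and $p$, define
$$P(y)=r\cdot y,\qquad Q(y)=\sum_ir_i(y_i^2-y_i)+p\cdot y .$$
Let $P_t$ and $Q_t$ be these functions at its children of type $t$. Then $P_t(y[t])$ and $Q_t(y[t])$ are polynomials in $t$ of degree at most three, whose values at $0$ and $1$ add up to $P(y)$ and $Q(y)$ respectively. By (5),
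$$\sum_{t\in J}\alpha_{J,t}P_t(y[t])=\Lambda P(y),\qquad\sum_{t\in J}\alpha_{J,t}Q_t(y[t])=\Lambda Q(y). \tag{6}$$

We also need the following property of the vector $r$ at any node:
$$\text{if } k \text{ is integral},\ \|k\|_\infty\le48KH,\ \text{and } r\cdot k=0,\ \text{then } k=0. \tag{7}$$
Each $r_i$ is a nontrivial integer combination of powers of $M$, with coefficients of absolute value at most $12^j$. Different coordinates $r_i$ use disjoint sets of powers. Thus $r\cdot k$ is a combination of distinct powers of $M$ whose integer coefficients are smaller than $M$ in absolute value. Such a combination vanishes only if all its coefficients do, and (7) follows.

*The recursion.* Each node has five outputs $P^+,P^-,Q^+,Q^-,W$. A node of height zero has a group of inputs $z_y$, one for each integer $y$ with $|y|\le24^j$. Let $S$ be the largest of the numbers $|P(y)|$ and $|Q(y)|$ over all such nodes and integers. The node outputs
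$$P^\pm=\sum_y\min\{z_y,S\pm P(y)\}-S,\qquad Q^\pm=\sum_y\min\{z_y,S\pm Q(y)\}-S,\qquad W=\min\Big\{B,\sum_yz_y\Big\}.$$
These sums are accumulated along a path, one input at a time, with width six. We will have $B\ge2S$. So if $z_y=B$ is the only nonzero input of the group, then $P^\pm=\pm P(y)$ and $Q^\pm=\pm Q(y)$.

Now consider an internal node and an integer $k$ with $|k|\le K$. If $k\ge0$, let $\langle k\rangle_tP$ be the sum of the $k$ smallest outputs $P^+$ among the children of type $t$. If $k<0$, let it be the sum of the $|k|$ smallest outputs $P^-$ among those children. Define $\langle k\rangle_tQ$ in the same way. The node outputs
$$P^\pm=\min_J\sum_{t\in J}\langle\pm\alpha_{J,t}\rangle_tP,\qquad Q^\pm=\min_J\sum_{t\in J}\langle\pm\alpha_{J,t}\rangle_tQ .$$
Its output $W$ is the minimum of the outputs $W$ of its children and of the numbers $B+\tau$, where $\tau$ ranges over the following *tests*:

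1. the output $P^+$ of one child plus the output $P^-$ of another child of the same type;
2. the sums $\sum_{t\in J}\langle\pm\beta_{J,t}\rangle_tP$, for each $J$ and each sign.

Finally, $\Psi$ is the minimum of the output $W$ of the top node and of $B+\tau$ for two further tests on its outputs:

3. $Q^+-\Lambda^jT$ and $Q^-+\Lambda^jT$.

Every expression above is a minimum of constantly many read-once affine functions, and the width is $540K$. The tree has $d^{O(1)}$ nodes, and all numbers have polynomially many bits.

The values of the tests do not depend on $B$. Choose $B\ge\max\{1,2S\}$ so that every test is at least $-B$ at $z=0$. Then $\Psi\ge0$ by monotonicity, and the rest of (a) is immediate. Note that $\Psi(z)=B$ if and only if every group sums to at least $B$ and every test is nonnegative.

*Proof of (b).* Assign a solution $y\in\{0,1\}^d$ to the top node. Whenever a node is assigned $y$, assign $y[t]$ to its children of type $t$. Each node of height zero receives an integer $y$ with $|y|\le24^j$. Set $z_y=B$ and set the other inputs of its group to zero.

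By (6) and induction, a node of height $\ell$ outputs $P^\pm=\pm\Lambda^\ell P(y)$ and $Q^\pm=\pm\Lambda^\ell Q(y)$. Tests of the first kind are therefore zero. So are those of the second kind, because $P_t(y[t])$ has degree at most two in $t$. Those of the third kind are zero because $Q(y)=T$ at the top node.

*Proof of (c).* Suppose that $\Psi(z)=B$. Call a node of height zero *good* if its group has exactly one nonzero input, which must then equal $B$. Call an internal node *good* if it has at least $K$ good children of each of four types.

If an internal node is not good, then in at least nine types more than $8K$ of its children are not good. These make up at least two thirds of its $108K$ children. So if the top node is not good, at least a fraction $\theta$ of the groups have two or more nonzero inputs. It remains to show that if the top node is good, then the Subset Sum instance has a solution.

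We claim that each good node of height $\ell$ has a vector $y\in\mathbb Q^{2^\ell}$ such that $\Lambda^\ell y$ is integral, $\|y\|_\infty\le24^{j+\ell}$, and
$$P^\pm\le\pm\Lambda^\ell P(y),\qquad Q^\pm\le\pm\Lambda^\ell Q(y). \tag{8}$$
For such a vector, $\Lambda^jy$ is integral and $\|\Lambda^jy\|_\infty\le H$. The claim holds at height zero. Consider a good internal node, and let $J$ be a set of four types that makes it good.

Suppose that two good children of type $t$ have vectors $y'$ and $y''$. The tests of the first kind, together with (8), give $P_t(y')=P_t(y'')$. Applying (7) to $\Lambda^j(y'-y'')$ gives $y'=y''$. So for $t\in J$, the good children of type $t$ share one vector $y_t$. Since there are at least $K$ of them,
$$\langle k\rangle_tP\le k\Lambda^{\ell-1}P_t(y_t),\qquad\langle k\rangle_tQ\le k\Lambda^{\ell-1}Q_t(y_t)\qquad\text{for } |k|\le K. \tag{9}$$

The two tests of the second kind for $J$ now give $\sum_{t\in J}\beta_{J,t}\,r[t]\cdot y_t=0$. In other words, $r$ is orthogonal to the vector with halves $\sum_t\beta_{J,t}(1-t)y_t$ and $\sum_t\beta_{J,t}\,t\,y_t$. After multiplication by $\Lambda^j$, this vector meets the conditions of (7), so both halves vanish. Hence
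$$\sum_{t\in J}\beta_{J,t}\,y_t=0\qquad\text{and}\qquad\sum_{t\in J}\beta_{J,t}\,t\,y_t=0 .$$
Let $\pi$ be the vector-valued polynomial of degree at most three with $\pi(t)=y_t$ for $t\in J$. By (5), the first equation shows that $\pi$ has degree at most two. We may therefore apply (5) to $t\pi(t)$, and the second equation shows that $\pi$ has degree at most one.

Put $y=(\pi(0),\pi(1))$, so that $y[t]=y_t$ for $t\in J$. For distinct $t,t'\in J$,
$$\pi(0)=\frac{t'y_t-ty_{t'}}{t'-t},\qquad\pi(1)=\frac{(t'-1)y_t-(t-1)y_{t'}}{t'-t}.$$
Thus $\Lambda^\ell y$ is integral and $\|y\|_\infty\le24^{j+\ell}$. Combining (6) and (9) gives (8), which proves the claim.

At the top node, (8) and the tests of the third kind give $Q(y)=T$, that is,
$$(p\cdot y-T)+\sum_{i=1}^dM^i(y_i^2-y_i)=0 .$$
After multiplication by $\Lambda^{2j}$, the coefficients of $M^0,\dots,M^d$ are integers smaller than $M$ in absolute value. They must all vanish, so $y\in\{0,1\}^d$ and $p\cdot y=T$. □

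**Theorem 10.** *Assume ETH. There is a constant $s$ such that, for every $\epsilon>0$, the tree covering problem of width $s$ has no polynomial-time $(2-\epsilon)$-approximation algorithm. This holds even for read-once instances in which the cost is the number of nonzero variables. The same lower bound holds for the $\varphi$-covering problem on labelled trees, for some fixed formula $\varphi$.*

**Proof.** Let $\Psi$ be given by Lemma 9, and let $m$ be its number of groups. Let $\Psi_0$ be a single variable with range $\{0,\dots,B\}$. Obtain $\Psi_{k+1}$ by replacing each input of $\Psi$ with a copy of $\Psi_k$ on its own variables. These recursions are read-once and have width at most that of $\Psi$. By (a) and induction, $\Psi_k$ takes values in $\{0,\dots,B\}$, and a positive value requires at least $m^k$ nonzero variables. We take the demand to be $B$.

For a yes-instance, (b) and induction give a solution of $\Psi_k=B$ of cost $m^k$. For a no-instance, we claim that every solution costs at least $\gamma_km^k$, where $\gamma_k=2-(1-\theta)^k$. This is clear for $k=0$.

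Consider a solution of $\Psi_{k+1}=B$. If a group has exactly one nonzero input, then that input equals $B$, so the group costs at least $\gamma_km^k$. Every other group has at least two nonzero inputs, and costs at least $2m^k\ge\gamma_km^k$. By (c), the total cost is at least
$$\big(2\theta+(1-\theta)\gamma_k\big)m^{k+1}=\gamma_{k+1}m^{k+1},$$
as claimed.

For fixed $\epsilon\in(0,1)$, take $k=\lceil\theta^{-1}\ln(2/\epsilon)\rceil=O(d^{0.59})$. Then $\gamma_k>2-\epsilon$, and $\Psi_k$ has size $d^{O(k)}=2^{O(d^{0.6})}$. A polynomial-time $(2-\epsilon)$-approximation algorithm would thus decide Subset Sum in time $2^{O(d^{0.6})}$, contradicting ETH.

For the last statement, note that the nodes of $\Psi_k$ use only constantly many maps $F_v$, apart from their constant terms. Direct the edges of the tree away from the root. Label each node with its map, omitting the constant terms, and with its position among its siblings. For each affine function at a node, attach a new vertex that is labelled with that function and has the constant term as its weight $q_e$. All other weights are zero, and only the original leaves have $u_e>0$.

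Choose an affine function for the output of the root. For each coordinate that this function uses, choose an affine function for that coordinate, and continue down to the variables. Let $Y$ consist of the vertices of the chosen functions and the variables reached. The recursion is read-once, so no node is reached twice. Hence $\Psi_k(x)$ is the minimum of $\sum_{e\in Y}(q_e+x_e)$ over all such sets $Y$. Whether a set has this form depends only on local conditions on the labels, which a single fixed formula $\varphi$ can express. □
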